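# A Private Data Market That Attains Centralized Regression Rates in Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a firm that wants to learn a predictor from $T$ self-interested participants. Each holds one example with a binary label and trades once. The feature distribution is known, and the participants share a prior that the firm does not know. We give an $(\epsilon,\delta)$-differentially private market that pays at most $1$ in total and uses one labeled test example.

Suppose that label probabilities are bounded away from $0$ and $1$. Then, for every prior and every equilibrium with small enough inverse-polynomial slack, two rounds of trade give prices that estimate any fixed unit-norm linear statistic with mean squared error $\tilde O(1/(\epsilon T))$, averaged over the prior. For $\delta\le\epsilon$, this matches up to logarithms the best worst-case error of a private algorithm holding all the data. The classical rates for logistic and kernel logistic regression follow, with $\epsilon T$ as the sample size. We also identify a limit. When each party holds at most logarithmically many examples, the classes that some mechanism learns with polynomial resources, under every prior and in every approximate equilibrium, are exactly those learnable by statistical queries.

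## 1 Introduction

A firm that owns a sample knows roughly how well it can predict. With $T$ examples, a well-behaved model with $d$ parameters can be fit to excess risk about $d/T$. The situation is less clear when each example belongs to a different person, who reports whatever pays best and whose report must stay confidential.

Waggoner, Frongillo and Abernethy [22], building on [1], proposed buying such information through a prediction market. They asked for a mechanism with three properties:

1. *Efficiency.* On a constant budget, it learns nearly as well as an algorithm that sees the data.
2. *Incentive compatibility.* It pays participants for improving its predictions.
3. *Privacy.* Its announcements reveal little about any one participant.

Their accuracy theorem compares noisy prices with the noiseless prices produced by the same trades. It does not show that either is close to the truth. Later work concentrated on the budget. Cummings, Pennock and Wortman Vaughan [8] showed that noisy cost-function markets lose unbounded amounts, and Frongillo and Waggoner [10] restored a bounded loss using fees and growing liquidity. The latter list parametric models, and the link between kernel markets and learning, as future directions. None of these papers bounds the risk that results from self-interested trading.

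We prove such a bound, with the optimal dependence on $T$ and $\epsilon$ up to logarithms. Our setting has binary labels, a known feature distribution, and Bayesian participants who each trade once on one example. Label probabilities are bounded away from $0$ and $1$. The participants' common prior is otherwise arbitrary, and errors are averaged over it. The market is not told the prior, the model class, or the statistics that the firm will want.

The difficulty is that a scoring rule buys *beliefs*. One example may move a belief very little, in directions set by a prior that the firm does not know. Recovering the signal is an ill-conditioned inverse problem, and it amplifies any privacy noise. We shape the noise like the spread of the reports, so that inversion amplifies it little more than it amplifies sampling error. A second group of participants then performs the inversion, because doing so is profitable. Shaped noise is private only if no report has high statistical leverage. Our main lemma shows that Bayesian reports have low leverage for every prior in this setting, with no dependence on dimension.

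The market does not match *every* centralized learner, and we show that no mechanism does so in all approximate equilibria. For parties holding few examples, the boundary is Kearns's statistical query model [13].

Several lines of work are related. Ostrovsky [16] proves aggregation in the limit for separable securities, without privacy. Frongillo, Chen and Kash [9] aggregate exact reports under a known conjugate prior. Closest in spirit, Chen, Mueller-Frank and Pai [7], following [17], recover one of finitely many states without knowing the prior. They invert a linear relation between the state and the average belief. We need a stable and private inversion with no rank or separation assumption. Vives [21] showed that noise in a public average can slow learning polynomially, and Zhao [23] studies when social learning succeeds in the limit under privacy constraints. To our knowledge, no earlier private market has been shown to attain centralized learning rates in equilibrium.

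## 2 A Call Market for Eliciting and Aggregating Data

### 2.1 The Template

Features lie in a finite set $\mathcal X$, whose size enters none of our bounds. They have a publicly known distribution $D$ of full support. Write $\langle g,h\rangle=\mathbb E_{x\sim D}\,g(x)h(x)$ and $\|g\|^2=\langle g,g\rangle$.

A *hypothesis* is an element of $\mathcal H=[-1,1]^{\mathcal X}$. A target $f\in\mathcal H$ defines a distribution $P_f$ on examples $z=(x,y)$, where $x\sim D$, $y\in\{-1,1\}$ and $\mathbb E[y\mid x]=f(x)$. The excess squared loss of $h$ is $\|h-f\|^2$. The target is drawn from a prior known to the participants. Given $f$, all examples are independent draws from $P_f$.

Trade takes place in $R$ *calls*, each with $n$ new participants, so $T=Rn$. Let $H_r$ denote everything published through call $r$.

---

**Mechanism 1:** The Call Market

**for** $r=1,\dots,R$ **do**

- MARKET posts a reference hypothesis $f^{r-1}\in\mathcal H$, which may be any function of $H_{r-1}$.
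- Each PARTICIPANT $i$ of the call sees $H_{r-1}$ and her own data, and submits a sealed report $h_i\in\mathcal H$.
- MARKET clears the call using Mechanism 2.

MARKET observes one test example $(x,y)$.

PARTICIPANT $i$ of call $r$ receives $\big[(f^{r-1}(x)-y)^2-(h_i(x)-y)^2\big]/(4T)$.

---

This is the payment rule of [22] with a quadratic cost function, except that all trades in a call start from the same state.

### 2.2 Properties of the Market

**Budget.** The absolute payments always sum to at most $1$. This does not conflict with [8], because $T$ is fixed in advance and the stakes scale as $1/T$.

**Incentives.** A participant can guarantee zero by reporting $f^{r-1}$. Let $b_i$ be the conditional mean of $f$ given her information. Reporting $h_i$ in place of $b_i$ costs her $\|h_i-b_i\|^2/(4T)$ in expectation.

A strategy profile is an *$\eta$-equilibrium* if nobody can raise her ex ante expected payment by more than $\eta$. Equivalently,

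$$\mathbb E\|h_i-b_i\|^2\le 4T\eta\qquad\text{for all } i. \tag{1}$$

The slack covers rounding and small costs of effort. It also prevents a designer from reading data out of the far digits of exact reports.

**What a report contains.** Let $\mu$ and $\mathrm{Cov}$ be the mean and covariance of $f$ given the public history. By Bayes' rule, a participant holding $z=(x,y)$ believes

$$b_z(x')=\mu(x')+\frac{y}{1+y\mu(x)}\,\mathrm{Cov}\big(f(x),f(x')\big). \tag{2}$$

Her update to the public belief is thus a kernel trade of the kind proposed in [22]. However, the kernel is the posterior covariance, which the firm neither chooses nor knows. Averaging the reports amounts to one gradient step, and the average can remain far from $f$ however large $n$ is.

## 3 Protecting Privacy Without Slowing Learning

### 3.1 Differential Privacy and Tools

A call is *$(\epsilon,\delta)$-differentially private* if, for any two lists of reports differing in one entry, its output laws satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$. After her call, a participant's report is used only for her own payment. Privacy of each call therefore protects her against an observer of the whole history and of all other payments, even one who controls the other participants adaptively.

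**Tool 1: Noise shaped by the reports.** We encode reports as vectors $v_i$. We then release $\sum_i v_i$ with Gaussian noise whose covariance is proportional to $M=\rho I+\sum_i v_iv_i^\top$. This hides $v_i$ when its *leverage* $v_i^\top M^{-1}v_i$ is small. The idea comes from covariance-aware mean estimation [5, 6, 14]. Leverage with a ridge term $\rho$ is familiar from kernel regression [2].

**Tool 2: Sketching leverage.** Privacy must hold for arbitrary reports, so those of high leverage have to be scaled down. Leverage can be estimated by random projections [18], and Gaussian projections of a stable matrix are themselves private [3]. We lower $\rho$ geometrically, in the spirit of recursive preconditioning [11], and adjust the weights at each level.

### 3.2 Mechanism and Results

For $\epsilon\in(0,1]$ and $\delta\in(0,1/3]$, set

$$\Lambda=\ln\frac n\delta,\qquad \beta=\frac{\epsilon}{250\Lambda^{3/2}},\qquad \lambda=\frac1{\beta n}=\frac{250\Lambda^{3/2}}{\epsilon n}.$$

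We assume throughout that $\lambda\le1$. Let $m=n^3$, $\ell=\lceil100\Lambda\rceil$, $J=\lceil\log_4 2n\rceil$, $N=\lceil1/\lambda\rceil$ and $\rho_j=2\cdot4^{-j}/\beta$.

---

**Mechanism 2:** Private Clearing of One Call

MARKET, having received the reports, draws and publishes *probes* $x'_1,\dots,x'_m\sim D$.

MARKET sets $v_i=\big(1,\ h_i(x'_1)/\sqrt m,\dots,h_i(x'_m)/\sqrt m\big)$ and $a_0(\cdot)\equiv1$.

**for** $j=0,\dots,J$ **do**

- Form $M_j=\rho_jI+\sum_i a_j(v_i)^2v_iv_i^\top$.
- Publish the *sum* $\sigma_j\sim\mathcal N\big(\sum_i a_j(v_i)v_i,\ M_j/\beta\big)$.
- Publish the *sketch* $\zeta_{j,1},\dots,\zeta_{j,\ell}$, drawn independently from $\mathcal N(0,M_j^{-1})$.
- With $q_j(v)=\frac1\ell\sum_l(\zeta_{j,l}\cdot v)^2$, set
$$a_{j+1}(v)=\operatorname{median}\Big\{\tfrac12a_j(v),\ a_j(v),\ \sqrt{\beta/(12q_j(v))}\Big\}.$$

MARKET draws fresh inputs $\tilde x_1,\dots,\tilde x_N\sim D$. It publishes each with a *price* $p_l$, equal to $\frac1n\sum_ih_i(\tilde x_l)$ plus independent $\mathcal N(0,\lambda)$ noise, clipped to $[-1,1]$.

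---

Clearing takes $\mathrm{poly}(n)$ real operations, random draws and evaluations of reports. Proofs of the following results are in the appendix.

**Theorem 1.** *Mechanism 2 is $(\epsilon,\delta)$-differentially private, whatever the reports.*

The firm can treat the price list as a public training set. To estimate the statistic $\langle g,f\rangle=\mathbb E_{P_f}[g(x)y]$, it computes

$$p[g]=\frac1N\sum_l g(\tilde x_l)\,p_l .$$

**Theorem 2.** *There are absolute constants $C,C_0$ with the following property. Suppose each participant holds one example, and $\max_x|f(x)|\le1-c$ almost surely for some $c>0$. Then in every $\eta$-equilibrium with $\eta\le T^{-C_0}$:*

*(a) If $1\le r<R$ and $g$ is determined by $H_{r-1}$, with $\|g\|\le1$, the prices of call $r+1$ satisfy*
$$\mathbb E\big(p[g]-\langle g,f\rangle\big)^2\le C\lambda/c^6 .$$

*(b) For every linear space $V$ of functions, of dimension $d\ge1$, each price of call 2 satisfies*
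$$\mathbb E\big(p_l-f(\tilde x_l)\big)^2\le 2\,\mathbb E\min_{h\in V}\|f-h\|^2+Cd\lambda/c^6 .$$

With two calls, $\lambda=O\big(\log^{3/2}(T/\delta)/(\epsilon T)\big)$. The mechanism does not know $c$, $g$ or $V$, so (b) holds for the best choice of $V$. Direct access to the data improves these bounds by at most a logarithmic factor in the worst case.

**Proposition 1.** *Let $\delta\le\epsilon\le1$ and $1\le d\le\epsilon T$. There are $D$ and a prior on a $d$-dimensional space, with $|f|\le1/2$, such that every $(\epsilon,\delta)$-private algorithm given $T$ examples has $\mathbb E\|\hat f-f\|^2\ge d/(1600\,\epsilon T)$.*

Taking $d=1$ gives the corresponding lower bound for a single unit-norm statistic.

**Example: Kernel logistic regression.** The main learning model of [22] has $\Pr[y\mid x]\propto e^{yF(x)}$, that is, $f=\tanh F$. Let $\mathcal K$ be a kernel with $\mathcal K(x,x)\le1$ and eigenvalues $\nu_1\ge\nu_2\ge\cdots$ in $L^2(D)$, padded with zeros.

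**Corollary 1.** *Suppose each participant holds one example, and $F$ has RKHS norm at most $B$ almost surely. For any $d\ge1$, the firm can compute $\hat F$ from the prices of call 2, without the prior, such that in every $\eta$-equilibrium with $\eta\le T^{-C_0}$ its expected excess logistic loss is $O_B(d\lambda+\nu_{d+1})$.*

For $d$-dimensional logistic regression this is $\tilde O_B(d/(\epsilon T))$. If $\nu_j=O(j^{-2s})$, it is $\tilde O_B\big((\epsilon T)^{-2s/(2s+1)}\big)$. These are the classical rates with sample size $\epsilon T$. The same run of the market serves every kernel.

## 4 The Limits of Buying Data

Without bounded label probabilities, or with larger private datasets, the market still answers queries at a polynomial rate.

**Proposition 2.** *Take any prior on $\mathcal H$, and let each participant hold one or more examples. Fix an $\eta$-equilibrium with $\eta\le T^{-C_0}$, and let $g\in\mathcal H$ be determined by the history so far. After $R'$ further calls,*
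$$\mathbb E\big(p[g]-\langle g,f\rangle\big)^2=O\big(R'^{-1/2}+\lambda^{1/4}\big).$$

The firm can therefore run any *statistical query learner* [13]. Such a learner adaptively chooses functions $g\in\mathcal H$ and receives $\langle g,f\rangle$ up to a stated tolerance. Because $D$ is known, general statistical queries reduce to these.

To show that nothing more is possible, we allow a *mechanism* to be any interactive protocol between the firm and $T$ risk-neutral participants that ends with a hypothesis $\hat f\in\mathcal H$ and payments in $[-B,B]$. The firm and each participant hold at most $k$ examples. The mechanism may depend on the prior and need not be private. We require only that it have a Nash equilibrium when the participants' data are withheld from them, as every finite protocol and Mechanism 1 do. Averaging payments over a larger test set, used for nothing else, gives the same incentives as one test example.

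**Theorem 3.** *For a family of known distributions $D_s$ and classes $\mathcal F_s$ of targets, the following are equivalent. Each statement is for all $s$ and $\alpha\in(0,1)$, with no limit on computation.*

*(a) There are $T,B,1/\eta\le\mathrm{poly}(s/\alpha)$ and $k=O(1+\log(s/\alpha))$ such that, for every prior on $\mathcal F_s$, some mechanism has $\mathbb E\|\hat f-f\|^2\le\alpha$ in every $\eta$-equilibrium.*

*(b) A statistical query learner reaches $\|\hat f-f\|^2\le\alpha$ for all $f\in\mathcal F_s$, using $\mathrm{poly}(s/\alpha)$ queries of tolerance $1/\mathrm{poly}(s/\alpha)$.*

*(c) For all $\epsilon,\delta$, the private call market, followed by an output rule independent of the prior, has $\mathbb E\|\hat f-f\|^2\le\alpha$ for every prior on $\mathcal F_s$ and in every $\eta$-equilibrium, where $T,1/\eta\le\mathrm{poly}(s/\alpha,1/\epsilon,\log(1/\delta))$.*

**Example: Parities.** Parities on $s$ bits can be learned privately, to constant accuracy, from $O(s/\epsilon)$ examples [12]. Now take uniform features, the uniform prior, and $1\le k\le s/10$. By Lemma 5, every mechanism has a $4B\,2^{-s/6}$-equilibrium with error at least $1-16\cdot2^{-s/6}$, however large $T$ is. So requiring success in every approximate equilibrium rules out problems that privacy allows. Once that requirement is imposed, privacy rules out nothing further.

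## Discussion

In the setting studied here, the three goals of [22] can be met together.

- **Rates.** Strategic reporting and an unknown prior cost only logarithmic factors, relative to the worst-case error of a private learner that owns the data.
- **One market for many models.** The firm can choose its model after the market closes.
- **A boundary.** Statistical queries describe what can be bought reliably from owners of few examples.

The assumptions matter. Participants must compute posterior means to inverse-polynomial accuracy, and their individual stakes are small. We have not treated unknown feature distributions or returning traders. We also do not know whether the optimal rate extends to noiseless labels or to larger private datasets, where we prove only Proposition 2.

## Appendix A: Privacy

Call $P=\mathcal N(\mu,A)$ and $P'=\mathcal N(\mu',A')$ *$\gamma$-close* if

$$\|A^{1/2}A'^{-1}A^{1/2}-I\|_F\le\gamma\qquad\text{and}\qquad\|A^{-1/2}(\mu-\mu')\|\le\gamma .$$

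Norms of finite vectors are Euclidean. We track moments of the privacy loss, as in [15].

**Lemma 1.** *If $P,P'$ are $\gamma$-close, $s\ge1$ and $s\gamma\le1/2$, then $\mathbb E_P(dP/dP')^s\le e^{4s^2\gamma^2}$. For every $\gamma$, closeness implies total variation distance at most $2\gamma$.*

*Proof.* Change coordinates so that $P$ is standard and $P'$ has means $e_i$ and diagonal precisions $1+x_i$. Gaussian integration gives

$$\ln\mathbb E_P\Big(\frac{dP}{dP'}\Big)^s=\sum_i\Big[-\frac s2\ln(1+x_i)-\frac12\ln(1-sx_i)+\frac{s(1+x_i)e_i^2}2+\frac{s^2(1+x_i)^2e_i^2}{2(1-sx_i)}\Big].$$

Since $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$, each summand is at most $s^2x_i^2+3s^2e_i^2$. The second claim is trivial for $\gamma>1/2$. Otherwise take $s=1$ and apply Jensen's and Pinsker's inequalities. ∎

Given the earlier draws, $q_j(v)$ is distributed as $(v^\top M_j^{-1}v)\chi^2_\ell/\ell$. By the Chernoff bound, each of the events

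$$q_j(v)<\tfrac12v^\top M_j^{-1}v,\qquad q_j(v)>2v^\top M_j^{-1}v \tag{3}$$

has probability at most $e^{-\ell/11}\le e^{-9\Lambda}$.

**Proof of Theorem 1.** Fix the probes and the price inputs, which are independent of the reports. Consider two lists that differ only in $v_i$ and $v_i'$. We evaluate both runs along the same sequence of Gaussian draws, sampled from the first run.

The function $a_j$ depends only on the earlier sketches, so it is the same in both runs. Hence

$$M_j'-M_j=u'u'^\top-uu^\top,\qquad u=a_j(v_i)v_i,\quad u'=a_j(v_i')v_i'.$$

Call level $j$ *safe* if $u^\top M_j^{-1}u\le\beta$ and $u'^\top M_j'^{-1}u'\le\beta$. Level $0$ is safe because $\|v_i\|^2,\|v_i'\|^2\le2$.

At a safe level, $M_j'\succeq M_j-uu^\top\succeq(1-\beta)M_j$, and symmetrically $M_j\succeq(1-\beta)M_j'$. The difference has rank at most two. Therefore $M_j^{-1/2}M_j'M_j^{-1/2}$ and its inverse are within $2\beta$ of $I$ in Frobenius norm. Also $\sqrt\beta\,\|M_j^{-1/2}(u-u')\|\le3\beta$. So every draw at a safe level has $3\beta$-close laws in the two runs. The same holds for the unclipped price vector, since $2\sqrt N/(n\sqrt\lambda)\le3\beta$.

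Suppose level $j$ is safe and the first event in (3) occurs for neither $v_i$ nor $v'_i$. Then

$$v_i^\top M_j^{-1}v_i\le3q_j(v_i),\qquad v_i'^\top M_j'^{-1}v_i'\le3q_j(v_i').$$

No weight falls by more than half, so $M_{j+1}\succeq M_j/4$. If the weight of $v_i$ is halved, its weighted leverage does not increase. Otherwise $a_{j+1}(v_i)^2q_j(v_i)\le\beta/12$, and its new weighted leverage is at most $4\cdot3\cdot\beta/12=\beta$. The same argument applies to $v'_i$ in the second run, so level $j+1$ is safe. As $J+1\le4\Lambda$, all levels are safe except with probability $8\Lambda e^{-9\Lambda}\le\delta/n$.

There are $L=(J+1)(\ell+1)+1\le409\Lambda^2$ Gaussian draws. Let $Z$ be the sum of their conditional log likelihood ratios, stopped just before the first unsafe level. Safety is determined by earlier draws, so we may apply Lemma 1 successively with $s=2\Lambda/\epsilon$:

$$\mathbb Ee^{sZ}\le e^{36Ls^2\beta^2}\le e^\Lambda,\qquad\text{hence}\qquad\Pr[Z>\epsilon]\le e^{-\Lambda}=\delta/n.$$

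The full likelihood ratio is thus at most $e^\epsilon$ outside an event of probability $2\delta/n\le\delta$. Clipping the prices is post-processing. ∎

We also need stability when all reports change slightly.

**Lemma 2.** *Fix the probes. If $\max_i\|v_i-v_i'\|\le\Delta$, the two joint laws of the sums and sketches are within $n^{C_1}\Delta$ in total variation, for an absolute constant $C_1$.*

*Proof.* Since $\lambda\le1$, the quantities $1/\beta$, $L$, $m$ and $2^J$ are $n^{O(1)}$. Every $M_j$ has eigenvalues in $[1/(4n),4n]$.

Let $\Theta_j^2$ be the total squared norm of the sketch vectors before level $j$. Then $\mathbb E\Theta_j=n^{O(1)}$, and $\sqrt{q_j}$ is $\Theta_{j+1}$-Lipschitz. The update rule says

$$1/a_{j+1}=\operatorname{median}\big\{2/a_j,\ 1/a_j,\ \sqrt{12q_j/\beta}\big\}.$$

The median is 1-Lipschitz in the maximum norm. By induction, $1/a_j$ is $2^j\sqrt{12/\beta}\,\Theta_j$-Lipschitz. So is $a_j$, because $1/a_j\ge1$.

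Given the same earlier draws, the laws of a draw at level $j$ are therefore $n^{O(1)}(1+\Theta_j)\Delta$-close. Apply Lemma 1 and sum the expected conditional total variation distances over all draws. ∎

## Appendix B: Accuracy in Equilibrium

The main step is to show that one call nearly determines every statistic for someone who knows the prior.

**Lemma 3.** *Under the assumptions of Theorem 2, if $g$ is determined by $H_{r-1}$ and $\|g\|\le1$, then $\mathbb E\operatorname{Var}(\langle g,f\rangle\mid H_r)=O(\lambda/c^6)$.*

We use the matrix Chernoff bound [20, Theorem 1.1] in the following form. Let $X_i$ be independent positive semidefinite $d\times d$ matrices with $\|X_i\|\le\beta$ and $\sum_i\mathbb EX_i=I$. Then $\sum_iX_i\succeq I/2$ except with probability $d\,e^{-1/(8\beta)}$.

*Proof.* We may assume $\lambda\le10^{-8}c^5$, since the variance is at most $1$. It suffices to construct an estimator of $\langle g,f\rangle$ from $H_{r-1}$, the probes and the sums. We clip it to $[-1,1]$, so a bad event adds at most four times its probability to the error. Note that $1/n\le\lambda$.

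**Step 1: Exact reports.** The probes are drawn after the reports. By (1), replacing every $h_i$ in call $r$ by $b_i$ changes the vectors by

$$\mathbb E\max_i\|v_i-v'_i\|\le\sqrt{4nT\eta}.$$

Apply Lemma 2 conditionally on the history, $f$, the data, the reports and the probes. For $C_0$ large enough, the replacement changes the error of our estimator by $O(1/n)$. From now on, reports in call $r$ are exact.

**Step 2: Geometry of the reports.** Condition on $H_{r-1}$. Let $\pi$ be the posterior of $f$ and $\mu$ its mean. Write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of $L^2(\pi)$. Define

$$\phi_x=f(x)-\mu(x)\in L^2(\pi),\qquad t_z=\frac y{1+y\mu(x)},\qquad w(x)=\frac1{1-\mu(x)^2}.$$

Then $|\phi_x|\le1$, $|t_z|\le1/c$ and $1\le w\le1/c$. Direct calculation gives

$$\mathbb E[t_z\mid x,f]=w(x)\phi_x(f),\qquad \mathbb E[t_z^2\mid x]=w(x),\qquad \operatorname{Var}(t_z\mid x,f)=(1-f(x)^2)w(x)^2\ge c\,w(x). \tag{4}$$

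Define $S:L^2(\pi)\to\mathbb R^m$ by $(Su)_l=(\phi_{x'_l},u)/\sqrt m$. By (2), the holder of $z=(x,y)$ is encoded as

$$v_z=v_\mu+(0,\ t_zS\phi_x),$$

where $v_\mu$ encodes $\mu$. Let $W=\operatorname{diag}(w(x'_l))$, and put

$$A=\mathbb E_{x\sim D}\big[w(x)\,\phi_x\otimes\phi_x\big],\qquad \hat A=S^*WS.$$

The operator $\hat A$ is an average of $m$ independent terms, each with mean $A$ and Hilbert–Schmidt norm at most $1/c$. By Chebyshev's inequality,

$$\|\hat A-A\|\le\lambda \tag{5}$$

except with probability $1/(c^2m\lambda^2)\le1/(c^2n)$. Fix probes satisfying (5). They are independent of $f$ and of the data.

**Step 3: Bayesian reports have low leverage.** Let $\rho_*=10^8c^{-5}n\lambda^2$. We have $\rho_J\le\rho_*\le\rho_0$, so some level $j_*$ satisfies $\rho_*\le\rho_{j_*}\le4\rho_*$.

Fix $f$ and $j\le j_*$. Write $\rho=\rho_j$ and

$$\bar M=\rho I+n\,\mathbb E_{z\sim P_f}v_zv_z^\top .$$

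Take any $\omega=(\omega_0,\xi)$ with $\omega^\top\bar M\omega=1$, and let $u=S^*\xi$. Then $\omega\cdot v_z=\omega\cdot v_\mu+t_z(u,\phi_x)$. The variance bound in (4) yields

$$\rho\|\xi\|^2+cn\,(u,Au)\le1. \tag{6}$$

Since $W\succeq I$, (5) gives $\|Su\|^2\le(u,Au)+\lambda|u|^2$. Therefore

$$|u|^2=\xi\cdot Su\le\|\xi\|\sqrt{(u,Au)}+\tfrac12\lambda\|\xi\|^2+\tfrac12|u|^2 .$$

Using (6), the arithmetic–geometric mean inequality and $\rho\ge n\lambda^2$, we obtain

$$|u|^2\le\frac1{\sqrt{cn\rho}}+\frac\lambda\rho\le\frac2{\sqrt{cn\rho}} .$$

Under $P_f$, the mean of $\omega\cdot v_z$ has magnitude at most $1/\sqrt n$. Every value of $\omega\cdot v_z$ lies within $2|u|/c$ of that mean. Maximizing over $\omega$ shows that, for *every* example $z$,

$$v_z^\top\bar M^{-1}v_z\le\frac2n+\frac{16}{c^{5/2}\sqrt{n\rho}}\le\frac\beta{100}. \tag{7}$$

Apply the matrix Chernoff bound to $X_i=\bar M^{-1/2}(v_iv_i^\top+\rho I/n)\bar M^{-1/2}$. These have norm at most $\beta/100+1/n\le\beta$. Except with probability $(m+1)e^{-1/(8\beta)}\le2n^3e^{-31\Lambda}$, the unweighted matrix

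$$M_j^\circ=\rho_jI+\sum_iv_iv_i^\top$$

dominates $\bar M/2$. All leverages with respect to $M_j^\circ$ are then at most $\beta/50$.

If all weights at level $j$ equal $1$, then $M_j=M_j^\circ$. Unless the second event in (3) occurs for some $v_i$, we get $q_j(v_i)\le\beta/25$ for all $i$, and the weights remain $1$. A union bound shows that, except with probability $2/n$, no report is scaled down through level $j_*$.

We may thus couple $\sigma_{j_*}$ with a vector $\sigma^\circ\sim\mathcal N(\sum_iv_i,\ M^\circ_{j_*}/\beta)$ so that they agree except with probability $2/n$.

**Step 4: A stable inverse.** The quantity to estimate is

$$\theta=\langle g,f-\mu\rangle=\mathbb E_{x\sim D}[g(x)\phi_x]\in L^2(\pi).$$

Let $\hat g_l=g(x_l')/\sqrt m$. Averaged over all probes, $\mathbb E\|\hat g\|^2\le1$ and $\mathbb E|\theta-S^*\hat g|^2\le1/m$.

The matrix $SS^*+\lambda W^{-1}$ is positive definite, so we can choose $\xi$ to solve

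$$WSS^*\xi+\lambda\xi=\hat g .$$

Put $u=S^*\xi$. Applying $S^*$ to this equation gives $S^*\hat g-\hat Au=\lambda u$. Multiplying it instead by $W^{-1/2}$ and taking squared norms gives

$$(u,\hat Au)+2\lambda|u|^2+c\lambda^2\|\xi\|^2\le\|\hat g\|^2 .$$

Together with (5), these facts imply

$$(u,Au)\le\|\hat g\|^2,\qquad\|\xi\|^2\le\frac{\|\hat g\|^2}{c\lambda^2},\qquad|\theta-Au|\le|\theta-S^*\hat g|+\sqrt{2\lambda}\,\|\hat g\| . \tag{8}$$

Choose $\omega=(\omega_0,\xi)$ with $\omega\cdot v_\mu=0$. Then $\|\omega\|^2\le2\|\xi\|^2$ and $\omega\cdot v_z=t_z(u,\phi_x)$. By (4), this variable has mean $(Au)(f)$ given $f$. Its second moment, averaged over $f\sim\pi$, is $(u,Au)$. Separating bias, sampling error and noise,

$$\mathbb E\Big(\theta-\frac{\omega\cdot\sigma^\circ}n\Big)^2\le|\theta-Au|^2+\frac{(u,Au)}n+\frac{2\rho_{j_*}\|\xi\|^2+n(u,Au)}{\beta n^2}.$$

By (8), the right side is at most $2|\theta-S^*\hat g|^2+O(\lambda/c^6)\|\hat g\|^2$.

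Our estimator is $\langle g,\mu\rangle+\omega\cdot\sigma_{j_*}/n$, clipped to $[-1,1]$. Averaging over the probes and adding the bad events proves the lemma. ∎

The firm cannot compute this estimator, because it depends on the prior. The next call supplies one that is at least as good.

**Lemma 4.** *Suppose $4T\eta\le\lambda$. In any call of an $\eta$-equilibrium, let $\bar b$ be the average of the beliefs $b_i$. If $g$ is determined by the earlier history and $\|g\|\le1$, then*

$$\mathbb E\big(p[g]-\langle g,\bar b\rangle\big)^2\le9\lambda,\qquad\mathbb E\big(p_l-\bar b(\tilde x_l)\big)^2\le4\lambda .$$

*Proof.* Let $\bar h$ be the average report. The first error has three parts.

1. By (1) and convexity, $\mathbb E\|\bar h-\bar b\|^2\le\lambda$.
2. Given $g$ and $\bar h$, the average $\frac1N\sum_lg(\tilde x_l)\bar h(\tilde x_l)$ has mean $\langle g,\bar h\rangle$ and variance at most $1/N\le\lambda$.
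3. The difference $|p_l-\bar h(\tilde x_l)|$ is at most the magnitude of an independent $\mathcal N(0,\lambda)$ variable. By Cauchy–Schwarz, these differences contribute second moment at most $\lambda$ to $p[g]$.

Minkowski's inequality gives the first claim. Parts 1 and 3 give the second. ∎

**Proof of Theorem 2.** Each participant of call $r+1$ knows $H_r$. Hence $\langle g,b_i\rangle$ estimates $\langle g,f\rangle$ with mean squared error at most $\mathbb E\operatorname{Var}(\langle g,f\rangle\mid H_r)$. By convexity, so does $\langle g,\bar b\rangle$. Lemmas 3 and 4 give (a).

For (b), let $h^*$ be the projection of $\mathbb E[f\mid H_1]$ onto $V$. Applying Lemma 3 to an orthonormal basis of $V$ gives

$$\mathbb E\|h^*-f\|^2\le\mathbb E\min_{h\in V}\|f-h\|^2+O(d\lambda/c^6).$$

Every $b_i$ in call 2 is at least as accurate as $h^*$ in expectation, and so is $\bar b$. Now apply Lemma 4. ∎

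**Proof of Corollary 1.** Theorem 2 applies with $c=1-\tanh B$. We may assume $d\le|\mathcal X|$. Let $e_1,\dots,e_d$ be the leading orthonormal eigenfunctions, and let $\Pi$ project onto their span. Every $G$ in the RKHS ball of radius $B$ satisfies $|G(x)|\le B$ and $\|G-\Pi G\|\le B\sqrt{\nu_{d+1}}$.

Choose $\hat F$ in this ball to minimize

$$\sum_{j\le d}\big(\langle e_j,\tanh\hat F\rangle-p[e_j]\big)^2 .$$

Let $E^2$ be the value of this objective at $F$. Then $\mathbb EE^2=O(d\lambda/c^6)$, and $\hat f=\tanh\hat F$ satisfies $\|\Pi(\hat f-f)\|\le2E$. On $[-B,B]$ the derivative of $\tanh$ lies in $[c,1]$. Therefore

$$c\|\hat F-F\|^2\le\langle\hat f-f,\hat F-F\rangle\le\big(2E+2B\sqrt{\nu_{d+1}}\big)\|\hat F-F\| .$$

The loss $\ln(2\cosh F(x))-yF(x)$ has second derivative at most $1$ in $F(x)$. The excess risk is thus at most $\|\hat F-F\|^2/2$, which gives the claim. ∎

**Proof of Proposition 1.** This is a standard coupling argument. Let $\mathcal X=\{0,\dots,d\}$, with mass $1/(100\epsilon T)$ on each $j\ge1$. Set $f(0)=0$, and let the other values be independent and uniform on $\{\pm1/2\}$.

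For two targets differing only at $j$, couple the samples so that they differ only in examples with $x=j$. With probability at least $0.9$, there are at most $1/(10\epsilon)$ such examples. Changing one example moves the output law by at most $e^\epsilon-1+\delta\le3\epsilon$ in total variation. The two output laws are therefore within $0.4$.

It follows that $|\hat f(j)-f(j)|\ge1/2$ with probability at least $0.3$, so $\mathbb E(\hat f(j)-f(j))^2\ge1/16$. Sum over $j$ with weights $D(j)$. ∎

## Appendix C: Statistical Queries

**Proof of Proposition 2.** Number the further calls $1,\dots,R'$. Put $\theta=\langle g,f\rangle$, $V_r=\operatorname{Var}(\theta\mid H_r)$ and $\bar V_r=\mathbb EV_r$. The sequence $\bar V_r$ is nonincreasing and at most $1$.

Let $(x_i,y_i)$ be an example held by participant $i$ of call $r$. Given $H_{r-1}$, the variable $g(x_i)y_i$ has variance at most $1$ and covariance $V_{r-1}$ with $\theta$. Linear regression on it leaves error at most $V_{r-1}-V_{r-1}^2$. Her posterior mean does at least as well. By convexity and Lemma 4, the prices of call $r$ satisfy

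$$\bar V_r\le\mathbb E(p[g]-\theta)^2\le\bar V_{r-1}-\bar V_{r-1}^2+15\sqrt\lambda .$$

Summing over $r$ gives $\bar V_{R'-1}^2\le1/R'+15\sqrt\lambda$. Substitute this into the display at $r=R'$. ∎

Say that $f_1,\dots,f_d$ form an *$\alpha$-hard family* around $h\in\mathcal H$ if the differences $u_i=f_i-h$ satisfy $\|u_i\|^2\ge\alpha$ and $|\langle u_i,u_j\rangle|\le1/d$ for $i\ne j$. Such families underlie the statistical query dimension [4, 19].

**Lemma 5.** *Let the prior be uniform on an $\alpha$-hard family of size $d$. Let $k\ge1$ and $\tau=9^k/\sqrt d$. Every mechanism has a $4B\tau$-equilibrium in which $\mathbb E\|\hat f-f\|^2\ge\alpha-16\tau$.*

*Proof.* We first show that the joint law of $2k$ examples is within $\tau$ of $P_h^{2k}$ in total variation. Given the features, the labels have probability

$$\frac1d\sum_i\prod_{l\le2k}\frac{1+y_lh(x_l)+y_lu_i(x_l)}2 .$$

Expand the product according to the set $U$ of positions contributing $u_i$. Summing absolute values over the labels bounds the distance by

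$$\frac12\sum_{U\ne\emptyset}\mathbb E_x\Big|\frac1d\sum_i\prod_{l\in U}u_i(x_l)\Big| .$$

The quantity inside the absolute value has second moment

$$\frac1{d^2}\sum_{i,j}\langle u_i,u_j\rangle^{|U|}\le\frac{2\cdot4^{|U|}}d .$$

The distance is therefore at most $3^{2k}/\sqrt d=\tau$.

Take any Nash equilibrium of the game in which the participants' data are withheld, and play it in the real game. If one participant deviates, her payment depends only on her examples, the firm's examples and independent randomness. The joint law of these examples is within $2\tau$ of the product of $P_h^k$ and the true marginal law of the firm's examples. Under that product law her data are mere private randomness, and she cannot gain. In the real game she thus gains at most $4B\tau$.

In this profile, $\hat f$ depends on $f$ only through the firm's examples. With $(x,y)$ one further example,

$$\mathbb E\langle\hat f-h,f-h\rangle=\mathbb E\big[(\hat f(x)-h(x))(y-h(x))\big]\le8\tau .$$

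Indeed, the integrand lies in $[-4,4]$ and has mean zero under $P_h^{k+1}$. Expanding $\|(\hat f-h)-(f-h)\|^2$ completes the proof. ∎

**Proof of Theorem 3.** Statement (c) implies (a) by taking $\epsilon=1$, $\delta=1/3$ and $B=k=1$.

*(b) implies (c).* Run the learner for accuracy $\alpha/2$, and suppose it makes $Q$ queries of tolerance $\tau$. Answer each query with the prices after $R'$ new calls. By Proposition 2 and Chebyshev's inequality, some answer is invalid with probability $O\big(Q(R'^{-1/2}+\lambda^{1/4})/\tau^2\big)$. Polynomial choices of $R'$ and $n$ make this at most $\alpha/8$. Clipping the output to $\mathcal H$ keeps its error at most $4$ in all cases. The expected error is then at most $\alpha$.

*(a) implies (b).* Choose $d=\mathrm{poly}(s/\alpha)$ so that $\tau=9^k/\sqrt d$ satisfies $4B\tau\le\eta$ and $16\tau<\alpha$. By Lemma 5, $\mathcal F_s$ contains no $2\alpha$-hard family of size $d$ around any $h$. We obtain a learner by the argument of Szörényi [19].

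Start with $h=0$ and an empty list. Look for $f'\in\mathcal F_s$ such that $u=f'-h$ has $\|u\|^2\ge2\alpha$ and $|\langle u,u'\rangle|\le1/d$ for all listed $u'$. If none exists, output $h$. Otherwise use one query of tolerance $1/(8d)$ to estimate $\langle u,f-h\rangle$ within $1/(4d)$. Then proceed as follows, and repeat.

- If the estimate has magnitude at most $3/(4d)$, add $u$ to the list. In this case $|\langle u,f-h\rangle|\le1/d$.
- Otherwise move $h$ by $\pm u/(8d)$, using the sign of the estimate. Clip $h$ to $[-1,1]$ and empty the list. This lowers $\|f-h\|^2$ by at least $\frac1{8d^2}-\frac4{64d^2}=\frac1{16d^2}$.

There are at most $16d^2$ moves, and the list never reaches length $d$. The learner therefore stops after $O(d^3)$ queries. At that point $f-h$ satisfies every constraint on the list, yet $f$ was not selected. Hence $\|f-h\|^2<2\alpha$. Rescaling $\alpha$ gives (b). ∎
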